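# Polynomial Last-Iterate Convergence of No-Regret Learning in the Ultimatum Game, and Convergence in Multi-Round Bargaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Bargaining games have many equilibria, so it matters whether agents who learn will settle on one, and how soon. Kamp, Liebman and Fish proved that Follow the Regularized Leader (FTRL) with the Euclidean regularizer reaches an approximate Nash equilibrium (NE) of the ultimatum game in the last iterate. With offers in multiples of $1/D$, their bound on the convergence time is a tower of exponentials of height $3D$. We prove a polynomial bound under the same assumptions. We also show that, for learning rate $\eta$ and arbitrary real initial strategies, every iterate after $O(D^2(1+1/\eta))$ steps is a $1/D$-NE. No bound that is uniform in the initial strategies can improve the accuracy $1/D$ by a constant factor. We then prove convergence to an exact NE for arbitrary reference points, and in the two-round bargaining game for every discount factor. Both settings had only been studied by simulation. Under a condition on ties, convergence extends to any number of rounds and to all two-player games of perfect information.

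## 1 Introduction

Two parties who negotiate a wage or a price must coordinate on one of many possible splits. Even in the *ultimatum game*, where a single offer is accepted or refused, every split is the outcome of some Nash equilibrium. Agents who bargain repeatedly may therefore rely on a no-regret algorithm to choose their strategies. We would like the strategies that they actually play to approach an equilibrium, a property called *last-iterate convergence*.

Kamp, Liebman and Fish [7] established this property for Euclidean FTRL in the ultimatum game with offers in $\{0,1/D,\dots,1\}$. For rational inputs and a learning rate $\eta\le1$, they bound the time to reach and remain in an $\epsilon$-NE by a tower of $3D$ exponentials with base $D/\eta$, plus $O\big((D^2/\eta)\log(D^3/\epsilon)\big)$. They leave open a better bound, a bound for larger learning rates, convergence for regularizers centered away from zero, and convergence with more than one round of offers.

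The size of this bound matters. Over a horizon $T$, the standard no-regret tuning takes $\eta$ to be a negative power of $T$. A tower in $1/\eta$ then exceeds $T$, so it says nothing about the iterates that are played.

Our first result is that **Euclidean FTRL converges in the ultimatum game in time polynomial in $D$, $1/\eta$, $\log(1/\epsilon)$ and the bit length of the input.** The bit length is irrelevant for accuracy $\epsilon\ge1/D$, and we show that it cannot be removed for accuracy slightly below $1/D$.

Our second result is that **FTRL also converges to a Nash equilibrium in multi-round bargaining.** With two rounds, this holds for every grid, discount factor, learning rate and initial strategy. With more rounds, it follows from a general theorem on games of perfect information, which requires a condition on ties.

Section 2 discusses earlier work and Section 3 defines the games and the algorithm. Section 4 states the results and outlines the arguments. The appendices contain the full proofs.

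## 2 Related Work

The closest work is [7], whose guarantees are to our knowledge still the best known for FTRL in bargaining. We take several ideas from it: the monotone shape of the responder's strategy, the unimodality of the proposer's payoff, a linear recurrence for two adjacent offers, and the use of rationality to bound the distance from a critical value. We reprove what we need. Our improvement comes from showing that the recurrence has to be analyzed only once, instead of once for every offer. Earlier convergence results that apply to the ultimatum game [6, 8] concern algorithms that are not no-regret.

General results on FTRL do not give our conclusions. The stability theory of [5] concerns strict equilibria, and bargaining equilibria are typically not strict. Even in two-player potential games, FTRL can need exponential time [1]. In smooth constrained optimization its continuous-time version can fail to converge, although the Euclidean version converges for analytic objectives on polytopes [2].

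In generic games of perfect information, convergence to equilibrium is known for two continuous-time processes: the replicator dynamic, by Cressman and Schlag [4], and the best-response dynamic, by Xu [11]. We treat discrete time and arbitrary step sizes. Our regularizers may also couple different subgames, as the Euclidean one does, so subgames cannot be analyzed as separate learning problems. Mertikopoulos and Sandholm [9] showed, in continuous time, that non-steep regularizers remove dominated strategies in finite time and that limits of trajectories are equilibria. Lemma 9 includes discrete versions of these facts. Our condition on ties is the single payoff condition used by Brandenburger and Friedenberg [3], and our induction is related to their analysis of self-admissible sets.

## 3 Preliminaries

**Setting.** A firm $f$ and a worker $w$ divide a unit surplus. Unless stated otherwise, offers lie in $\mathcal A=\{0,1/D,\dots,1\}$.

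**Normal form ultimatum game.** In $\mathcal G^{(1)}$, the firm chooses an offer $a\in\mathcal A$ and the worker simultaneously chooses a threshold in $\mathcal A$. The payoffs are $(1-a,a)$ if the offer is at least the threshold, and $(0,0)$ otherwise. Strategies are distributions on $\mathcal A$.

**Alternating bargaining game.** In $\mathcal G^{(n)}$, for $n\ge2$, the firm makes the offer of round 1. In a round $r<n$, the responder either accepts or picks a counteroffer, which becomes the offer of round $r+1$. In round $n$, the responder accepts or rejects. Accepting $a$ in round $r$ pays $\delta^{r-1}a$ to the responder and $\delta^{r-1}(1-a)$ to the proposer, where $0<\delta<1$. A final rejection pays $(0,0)$.

In any game of perfect information, strategies are *realization plans*. For a node $v$, the weight $x_i(v)$ is the product of agent $i$'s probabilities for their own actions on the path to $v$. A plan has one coordinate for each action of $i$, namely the weight of the node that the action leads to. For $n=2$ this is the representation in [7].

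**Follow the Regularized Leader.** Agent $i$ has a strategy polytope $\mathcal X_i$, a bilinear utility $u_i$, a learning rate $\eta_i>0$ and an arbitrary initial strategy $x_i^1$. With full feedback, the update is
$$x_i^{t+1}=\arg\max_{x\in\mathcal X_i}\ \Big\{\eta_i\sum_{s=1}^t u_i(x,x_{-i}^s)-h_i(x)\Big\}.$$
The first term is the *score* of $x$. We call the regularizer $h_i$ *admissible* if it is strictly convex and Lipschitz on $\mathcal X_i$. The *Euclidean* regularizer with *reference point* $\alpha_i$ is $h_i(x)=\frac12\|x-\alpha_i\|_2^2$, and it is admissible.

**Approximate equilibrium.** Let $\mathrm{Gap}_t$ be the most that either agent can gain by deviating from $(x_f^t,x_w^t)$. The profile is an $\epsilon$-NE if $\mathrm{Gap}_t\le\epsilon$. We use "round" for bargaining and "step" for learning.

## 4 Last-Iterate Convergence to NE

We begin with the setting of the two theorems of [7].

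**Theorem 1.** *Let both agents learn in $\mathcal G^{(1)}$ with the Euclidean regularizer, $\alpha_f=\alpha_w=\mathbf 0$, a common learning rate $\eta>0$, $D>2$, and arbitrary initial strategies. Let $0<\epsilon\le1/2$. All hidden constants are absolute.*

*(a) Every iterate after step $O(D^2(1+1/\eta))$ is a $1/D$-NE.*

*(b) If $\eta\le1$, the steps with $\mathrm{Gap}_t>\epsilon$ are covered by two intervals, each of length*
$$O\Big(\frac{D^2}{\eta}+\frac{\sqrt D}{\eta}\log\frac1\epsilon\Big).$$
*If $\eta>1$, there are $O(D^2+\sqrt D\log(1/\epsilon)+1/\epsilon)$ such steps.*

*(c) Suppose that $\eta\le1$ is rational with denominator $M$, and that the initial probabilities are rational with common denominator $Q$. Then every iterate after step*
$$O\Big(\frac{D^{5/2}}{\eta^2}\log(DM)+\frac{\sqrt D}{\eta}\log\frac Q\epsilon\Big)$$
*is an $\epsilon$-NE.*

In [7], every numerator and denominator of the input has at most $c$ bits. Under that assumption, part (c) replaces the tower by
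$$O\Big(\frac{D^{5/2}(c+\log D)}{\eta^{2}}+\frac{\sqrt D}{\eta}\log\frac1\epsilon\Big).$$
Part (a) also fits within a no-regret horizon. The regret of the algorithm is $O(1/\eta+\eta DT)$ [10]. With $\eta=T^{-1/2}$ it is $O(D\sqrt T)$, and the iterate at step $T$ is a $1/D$-NE once $T$ exceeds a constant times $D^4$.

To outline the proof, compare the firm's scores for adjacent offers. Once such a difference exceeds $1+2\eta$ in absolute value, ignoring the first step, it never shrinks again. The firm's payoff is also sufficiently concave in the offer that, after $O(D^2(1+1/\eta))$ steps, at most one adjacent pair is undecided. What remains is a planar system with a single saddle point. A trajectory may approach the saddle, stay near it, and leave, which accounts for the two intervals in (b). For rational inputs, the bit length of the iterates grows only linearly in time, which limits the stay.

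The dependence on $Q$ in (c) and the accuracy in (a) are both necessary.

**Proposition 1.** *Let $\eta=1$ and let $D$ be sufficiently large. There is $c_D>0$ such that, for every sufficiently large $Q$, some initial strategies with common denominator $Q$ give $\mathrm{Gap}_t\ge(1-2/\sqrt D)/D$ at a step $t\ge c_D\log Q$.*

We next prove convergence in the two main settings that [7] explores experimentally.

**Theorem 2.** *Let both agents use the Euclidean regularizer, with any grid size, learning rates and initial strategies. The iterates converge to an exact NE:*

*(a) in $\mathcal G^{(1)}$, for arbitrary reference points;*

*(b) in $\mathcal G^{(2)}$, for every $\delta\in(0,1)$ and every $\alpha_w$, if $\alpha_f$ is $\mathbf 0$ or a pure plan.*

For longer games we use a general result. A game satisfies the *single payoff condition* if the following holds: whenever agent $i$ moves at the last common ancestor of two leaves and is indifferent between them, the opponent is indifferent between them too.

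**Theorem 3.** *Consider a finite two-player game of perfect information, without chance moves, that satisfies the single payoff condition. For any admissible regularizers, learning rates and initial strategies, the FTRL iterates converge to an exact NE.*

**Corollary 1.** *Fix $n\ge2$ and a finite offer set. For all but finitely many $\delta$, the FTRL iterates in $\mathcal G^{(n)}$ converge to an exact NE, for all learning rates and initial strategies, in each of these cases:*

*(a) all offers lie in $(0,1)$ and the regularizers are admissible;*

*(b) the offer set is $\{0,1/D,\dots,1\}$ with $D$ odd, $\delta\le1-1/D$, and the regularizers are Euclidean with reference point $\mathbf 0$.*

The proof of Theorem 3 considers the nodes on which both agents put infinite total weight over time. Each agent leaves this subtree with summable probability, so leaving it changes scores by only a bounded amount. A backward induction shows that all leaves of the subtree have the same payoffs. The relevant score differences then converge, and so do the strategies.

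Some questions remain. We do not know whether the factor $D^2$ in Theorem 1 is optimal, and we give no rate for $n\ge2$. For $n\ge3$ we do not treat the ties that Corollary 1 excludes. Appendix B.4 shows that the condition in Theorem 3 cannot simply be dropped.

## References

[1] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[2] I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.

[3] A. Brandenburger, A. Friedenberg. Self-admissible sets. *Journal of Economic Theory* 145:785–811, 2010.

[4] R. Cressman, K. H. Schlag. The dynamic (in)stability of backwards induction. *Journal of Economic Theory* 83:260–285, 1998.

[5] A. Giannou, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. *COLT*, 2021.

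[6] S. Kamp, B. Fish. Equal merit does not imply equality: Discrimination at equilibrium in a hiring market with symmetric agents. *AAAI*, 2025.

[7] S. Kamp, R. Liebman, B. Fish. Last-iterate convergence of no-regret learning for equilibria in bargaining games. arXiv:2507.03150, 2025.

[8] J. R. Marden, G. Arslan, J. S. Shamma. Regret based dynamics: Convergence in weakly acyclic games. *AAMAS*, 2007.

[9] P. Mertikopoulos, W. H. Sandholm. Learning in games via reinforcement and regularization. *Mathematics of Operations Research* 41:1297–1324, 2016.

[10] S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning* 4:107–194, 2012.

[11] Z. Xu. Convergence of best-response dynamics in extensive-form games. *Journal of Economic Theory* 162:21–54, 2016.

## Appendix A. Convergence Time in $\mathcal G^{(1)}$

### A.1 Set-up

This appendix assumes the setting of Theorem 1. Index actions by $k\in\{0,\dots,D\}$, and put $a_k=k/D$ and $b_k=1-a_k$. Write $x^t$ for the firm's strategy and $y^t$ for the worker's. Define
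$$q_k^t=\sum_{j\le k}y_j^t,\qquad P_k^t=\sum_{j<k}x_j^t,\qquad \ell_k^t=\eta\sum_{j<k}a_jx_j^t.$$
Offer $k$ earns the firm $b_kq_k^t$. Threshold $k$ earns the worker $\ell_k^t/\eta$ less than threshold $0$ does. For $k\ge1$, the firm's gain from offering $k$ instead of $k-1$ is
$$g_k^t=b_ky_k^t-\frac{q_{k-1}^t}D=b_{k-1}y_k^t-\frac{q_k^t}D\ \in\ \Big[-\frac1D,\ b_k\Big].\tag{1}$$
The firm's scores and their differences are
$$Z_k^t=\eta\sum_{s=1}^tb_kq_k^s,\qquad G_k^t=Z_k^t-Z_{k-1}^t,\qquad H_k^t=G_k^t-\eta g_k^1=\eta\sum_{s=2}^tg_k^s.$$
We separate out the first step because $y^1$ is arbitrary.

By the KKT conditions, there are normalizing constants $\nu_t,\lambda_t$ such that
$$x_k^{t+1}=(Z_k^t-\nu_t)_+,\qquad y_k^{t+1}=\Big(\lambda_t-\sum_{s\le t}\ell_k^s\Big)_+.\tag{2}$$
In particular,
$$x_j^{t+1}>0\ \Longrightarrow\ x_k^{t+1}>Z_k^t-Z_j^t\quad\text{for all }k.\tag{3}$$
So an offer whose score trails another by at least $1$ receives no mass.

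### A.2 Reduction to Two Offers

**Lemma 1.** *For $t\ge2$, both $y_k^t$ and $g_k^t$ are non-increasing in $k$, and:*

*(i) $g_1^t\ge\frac{D-2}{D(D+1)}$;*

*(ii) if $g_k^t\ge0$, then $y_k^t>0$ and $2k\le D$;*

*(iii) $(D-k+1)g_{k+1}^t\le(D-k)g_k^t-1/D$ for $1\le k<D$.*

*Proof.* We omit $t$. Since $0=\ell_0^s=\ell_1^s\le\dots\le\ell_D^s$, equation (2) shows that $y$ is non-increasing and that $y_0=y_1\ge1/(D+1)$. Equation (1) then gives the monotonicity of $g$ and part (i).

If $g_k\ge0$, then $(D-k)y_k\ge q_{k-1}\ge\max\{y_0,ky_k\}$. This gives (ii).

For (iii), let $N=D-k$. We have $Dg_k=(N+1)y_k-q_k$ and $Dg_{k+1}\le(N-1)y_k-q_k$. Hence
$$D\big(Ng_k-(N+1)g_{k+1}\big)\ge(N+1)y_k+q_k\ge1,$$
because $1-q_k\le Ny_k$. ∎

**Lemma 2.** *Let $t\ge2$.*

*(i) If $g_k^t\ge0$, then $g_k^{t+1}\ge g_k^t-\eta a_{k-1}P_k^t$.*

*(ii) If $P_k^t=1$, then $g_k^{t+1}\le g_k^t$.*

*Proof.* By (2), we can write $y_j^t=(z_j)_+$ and $y_j^{t+1}=(z_j+\mu-\ell_j^t)_+$, where $\mu=\lambda_t-\lambda_{t-1}$. Both vectors sum to one and $z_0>0$, so $0\le\mu\le\ell_D^t$.

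In case (i), Lemma 1 gives $y_k^t>0$ and $2k\le D$. Thus $y_k^{t+1}\ge y_k^t+\mu-\ell_k^t$ and $q_{k-1}^{t+1}\le q_{k-1}^t+k\mu$. By (1),
$$g_k^{t+1}-g_k^t\ge\mu\,\frac{D-2k}D-b_k\ell_k^t\ge-\eta a_{k-1}P_k^t.$$

In case (ii), $\ell_j^t=\ell_D^t\ge\mu$ for every $j\ge k$, so none of these thresholds gains mass. Then $y_k$ does not increase and $q_{k-1}$ does not decrease, and (1) gives the claim. ∎

Put $B=1+2\eta$. The next lemma shows that a large enough score difference is permanent.

**Lemma 3.** *If $H_k^t>B$, then $g_k^s\ge0$ and $P_k^s=0$ for all $s\ge t$. If $H_k^t<-B$, then $g_k^s\le0$ and $P_k^s=1$ for all $s\ge t$.*

*Proof.* Take the first $t$ with $H_k^t>B$. Then $t\ge2$, and the following holds at $s=t$:
$$g_k^s\ge0\quad\text{and}\quad H_k^{s-1}\ge1+\eta.$$
Suppose that it holds at some $s$. By Lemma 1, $H_j^{s-1}$ is non-increasing in $j$. Also, every $Z_j^1$ lies in $[0,\eta]$. Hence $Z_k^{s-1}-Z_j^{s-1}\ge H_k^{s-1}-\eta\ge1$ for all $j<k$, and $P_k^s=0$ by (3). Lemma 2(i) shows that the displayed statement holds at $s+1$.

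For the second claim, start from the first $t$ with $H_k^t<-B$. If $g_k^s\le0$ and $H_k^{s-1}\le-1-\eta$, then $Z_{k-1}^{s-1}-Z_j^{s-1}\ge1$ for all $j\ge k$. So $P_k^s=1$, and Lemma 2(ii) continues the induction. ∎

Define
$$T_0=1+\lceil2D^2B/\eta\rceil,\qquad T_1=T_0+\lceil D/\eta\rceil,\qquad T_2=T_1+\lceil3D/\eta\rceil.$$
All three are $O(D^2(1+1/\eta))$.

**Lemma 4.** *There is an index $m$ with $1\le m-1\le D/2$ such that, for all $t\ge T_1$:*

*(i) $x^t$ is supported on $\{m-1,m\}$;*

*(ii) $g_{m-1}^t\ge0\ge g_{m+1}^t$, so $m-1$ or $m$ is a best response for the firm;*

*(iii) $y^t$ is supported on $\{0,\dots,m\}$.*

*Proof.* Lemma 1(i) gives $H_1^{T_0}\ge2BD(D-2)/(D+1)>B$. Let $m-1$ be the largest index $k$ with $H_k^{T_0}>B$. Lemmas 3 and 1(ii) give $m-1\le D/2$, and so $m<D$.

Multiply Lemma 1(iii) by $\eta$ and sum over steps $2,\dots,T_0$. Since $H_m^{T_0}\le B$, we get
$$(D-m+1)H_{m+1}^{T_0}\le(D-m)B-2DB=-(D+m)B.$$
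Therefore $H_{m+1}^{T_0}<-B$. Applying Lemma 3 to $m-1$ and to $m+1$ proves (i) and (ii) for all $t\ge T_0$.

For $s\ge T_0$ and $j>m$, it follows that $\ell_j^s\ge\eta a_{m-1}\ge\eta/D$. Since $\lambda_t=y_0^{t+1}\le1$, equation (2) gives (iii). ∎

When $\eta\le1$, a smaller lead is already permanent.

**Lemma 5.** *Let $\eta\le1$. If $G_k^t>1$, then $g_k^s\ge0$ and $P_k^s=0$ for all $s>t$.*

*Proof.* We use two observations. First, by (1),
$$G_k^s>1\ \Longrightarrow\ H_k^s>1-\eta b_k\ge\eta a_k\ge\eta/D.\tag{4}$$
Second, if $H_k^s\ge\eta/D$, then $G_j^s\ge H_k^s-\eta/D\ge0$ for all $1\le j\le k$. In that case $Z_k^s-Z_j^s\ge G_k^s$ for all $j<k$, and (3) gives
$$H_k^s\ge\eta/D\ \Longrightarrow\ P_k^{s+1}\le(1-G_k^s)_+.\tag{5}$$

Take the first $t$ with $G_k^t>1$. Since $G_k^1\le\eta b_k<1$, we have $t\ge2$ and $g_k^t>0$. We claim that $g_k^{t+1}\ge0$.

If $g_k^t\ge a_{k-1}$, this follows from Lemma 2(i). Otherwise, (4) gives $H_k^{t-1}>\eta a_k-\eta a_{k-1}=\eta/D$. Then (5) gives $P_k^t\le1-G_k^{t-1}<\eta g_k^t$, and Lemma 2(i) again proves the claim.

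Finally, suppose that $G_k^{s-1}>1$ and $g_k^s\ge0$. Then $P_k^s=0$ by (4) and (5). So $G_k^s>1$ and, by Lemma 2(i), $g_k^{s+1}\ge0$. Induction from $s=t+1$ finishes the proof. ∎

### A.3 The Planar Dynamics

For $t\ge T_1$, define
$$p_t=x_{m-1}^t,\qquad \xi_t=\frac{1-G_m^{t-1}}2,\qquad \gamma_t=g_m^t=b_{m-1}y_m^t-\frac1D.$$
Define also the constants
$$\beta=\eta\,a_{m-1}b_{m-1}\frac m{m+1},\qquad \sigma=\sqrt{\frac\eta{2\beta}},\qquad \kappa=\beta\sigma=\frac\eta{2\sigma}.$$
The range of $m$ gives
$$\frac{4\eta}{9D}\le\beta\le\frac\eta4,\qquad \sqrt2\le\sigma\le\sqrt{9D/8},\qquad \kappa\ge\frac\eta{3\sqrt D}.$$

**Lemma 6.** *For $t\ge T_1$, $p_t$ is the projection of $\xi_t$ onto $[0,1]$, and*
$$\xi_{t+1}=\xi_t-\frac\eta2\gamma_t,\qquad \gamma_{t+1}=\max\{\gamma_t-\beta p_t,\,-1/D\}.\tag{6}$$
*If $\gamma_t\ge0$, then $\mathrm{Gap}_t\le p_t$. If $\gamma_t<0$, then*
$$(1-p_t)|\gamma_t|\le\mathrm{Gap}_t\le\min\{1/D,\ \max\{p_t,|\gamma_t|\}\}.$$

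*Proof.* The statements about $p_t$ and $\xi_{t+1}$ follow from (2) and Lemma 4(i).

The thresholds $j<m$ have $\ell_j^t=0$. They have positive mass by Lemmas 4(ii) and 1. In the notation of Lemma 2, each of them therefore gains $\mu\ge0$, and so $y_m^{t+1}=y_m^t-m\mu$. If $y_m^t=0$, it stays zero. Otherwise we also have $y_m^{t+1}=(y_m^t+\mu-\ell_m^t)_+$. In both cases,
$$y_m^{t+1}=\Big(y_m^t-\frac m{m+1}\ell_m^t\Big)_+,\qquad \ell_m^t=\eta a_{m-1}p_t.$$
This proves (6).

By Lemma 4, the firm's best deviation gains $p_t\gamma_t$ if $\gamma_t\ge0$, and $(1-p_t)|\gamma_t|$ otherwise. The worker's best deviation gains $a_{m-1}p_ty_m^t\le p_t$. When $\gamma_t<0$, the worker's gain is also at most $b_{m-1}y_m^t<1/D$, because $a_{m-1}\le b_{m-1}$. ∎

Put $V_t=\xi_t+\sigma\gamma_t$ and $W_t=\xi_t-\sigma\gamma_t$. Call a step $t\ge T_1$ *regular* if $0\le\xi_t\le1$ and $\gamma_{t+1}>-1/D$. At a regular step, (6) becomes
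$$V_{t+1}=(1-\kappa)V_t,\qquad W_{t+1}=(1+\kappa)W_t.\tag{7}$$

Let $\tau$ be the first $t\ge T_1$ with $\gamma_t<0$, and let $\tau=\infty$ if there is none. Since $\gamma_t$ is non-increasing, $\xi_t$ is non-increasing up to step $\tau$ and increasing from then on. Lemma 5 shows that
$$\eta\le1\text{ and }\tau<\infty\ \Longrightarrow\ \xi_t\ge0\text{ for all }t\ge T_1.\tag{8}$$
Indeed, $\xi_t<0$ means $G_m^{t-1}>1$, which would keep $\gamma$ non-negative forever.

**Lemma 7.** *If $T_2\le t<\tau$, then $\xi_t\le1$ and $\mathrm{Gap}_t\le p_t\le(1+\sigma)e^{-\kappa(t-T_2)}$.*

*Proof.* If $\xi_{T_2}>1$, then $p_s=1$ for $T_1\le s\le T_2$. Since $\gamma_{T_1}\le1$ and $\beta(T_2-T_1)\ge4/3$, this gives $\gamma_{T_2}<0$, a contradiction. Hence $\xi_t\le\xi_{T_2}\le1$.

If $\xi_t\le0$, then $p_t=0$. Otherwise, steps $T_2,\dots,t-1$ are regular and $V_s>0$ for $T_2\le s\le t$. In particular $\kappa<1$ if $t>T_2$. By (7), $p_t\le V_t\le(1+\sigma)e^{-\kappa(t-T_2)}$. ∎

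**Lemma 8.** *Suppose that $t\ge\tau$ and $\xi_t\ge0$. Then $W_t>0$ and $\mathrm{Gap}_t\le W_t$. After a further*
$$O\big(1+D/\eta+(1+1/\kappa)\log(2+1/W_t)\big)$$
*steps, all iterates are exact NE, with $p=1$ and $\gamma=-1/D$.*

*Proof.* The first claims follow from $W_t=\xi_t+\sigma|\gamma_t|$, $\sigma\ge1$ and Lemma 6.

At a regular step $s\ge t$ we have $W_s\le1+\sigma/D\le2$. By (7), a non-regular step $s$ occurs within $O((1+1/\kappa)\log(2+1/W_t))$ steps. Since $\xi_s\ge0$, there are two cases.

- If $\xi_s>1$, then $p=1$ from then on, and $\gamma$ reaches $-1/D$ within $\lceil1/(D\beta)\rceil$ steps.
- If $\gamma_{s+1}=-1/D$, then $\xi$ rises by $\eta/(2D)$ per step and reaches $1$ within $\lceil2D/\eta\rceil$ further steps.

The state $p=1$, $\gamma=-1/D$ persists. In it $y_m=0$, so both gains computed in Lemma 6 vanish. ∎

### A.4 Proof of Theorem 1

**Part (a).** For $t\ge\tau$, Lemma 6 gives $\mathrm{Gap}_t\le1/D$. For $t<\tau$, Lemma 7 gives the same bound once $t\ge T_2+\kappa^{-1}\log(D(1+\sigma))$. This time is $O(D^2(1+1/\eta))$.

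**Part (b).** Call a step *bad* if $\mathrm{Gap}_t>\epsilon$. By Lemma 7, the bad steps before $\tau$ lie in
$$\big[1,\ T_2+\kappa^{-1}\log((1+\sigma)/\epsilon)\big].$$
Next consider the first bad step $t\ge\tau$ with $\xi_t\ge0$, if there is one. It has $W_t>\epsilon$. By Lemma 8, all later bad steps lie in an interval of length $O(1+D/\eta+(1+1/\kappa)\log(1/\epsilon))$. For $\eta\le1$, statement (8) shows that there are no other bad steps.

For $\eta>1$, we must also count the steps $t\ge\tau$ with $\xi_t<0$. They form an interval starting at $\tau$, on which $p_t=0$, $\gamma_t=\gamma_\tau$ and $\mathrm{Gap}_t=|\gamma_\tau|$. Since $\tau<\infty$, Lemma 3 implies $H_m^t\le B$ for all $t$. Hence $G_m^t\le1+3\eta$ and $\xi_\tau\ge-3\eta/2$. If these steps are bad, $\xi$ rises by more than $\eta\epsilon/2$ at each of them. So there are at most $1+3/\epsilon$ of them.

**Part (c).** If $\tau=\infty$, Lemma 7 suffices. Assume $\tau<\infty$, so that (8) applies.

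We first bound denominators. Suppose that $N_t$ is a common denominator of all probabilities through step $t$. The scores at step $t$ then have common denominator $DMN_t$. Solving for each normalizing constant in (2) divides by a support size, which is at most $D+1$. We can therefore take $N_1=Q$ and $N_{t+1}\le DM(D+1)^2N_t$. This gives
$$\log N_t=O(\log Q+t\log(DM)).$$

Let $s=\min\{\tau,T_2\}$ and $N=2DMN_s$. Then $N$ is a common denominator of $\xi_s$ and $\gamma_s$. If $s=\tau$, we have $W_\tau\ge|\gamma_\tau|\ge1/N$.

Suppose instead that $s<\tau$. By Lemma 7 and (8), $\xi_t\in[0,1]$ for $s\le t<\tau$. So steps $s,\dots,\tau-2$ are regular. Moreover,
$$(1+\kappa)W_{\tau-1}=\xi_\tau-\sigma(\gamma_{\tau-1}-\beta\xi_{\tau-1})>0,$$
because $\xi_\tau\ge0$ and $\gamma_\tau<0$. By (7), $W_s>0$, that is, $0\le\sigma\gamma_s<\xi_s\le1$. The number
$$\sigma^2=\frac{D^2(m+1)}{2m(m-1)(D-m+1)}$$
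is rational with denominator at most $2D^3$. Therefore
$$W_s=\frac{\xi_s^2-\sigma^2\gamma_s^2}{\xi_s+\sigma\gamma_s}\ge\frac1{4D^3N^2}.$$
Since $W_{\tau-1}\le1$, equation (7) gives $\tau\le s+1+\log(1/W_s)/\log(1+\kappa)$. If step $\tau-1$ is regular, then $W_\tau\ge W_s$. If not, then $\gamma_\tau=-1/D$ and $W_\tau\ge1/D$.

In both cases, $\tau\le T_2+O(\kappa^{-1}\log N)$ and $\log(2+1/W_\tau)=O(\log N)$. By Lemma 8, all iterates are exact NE after step $O(T_2+\kappa^{-1}\log N)$. Substituting $\log N=O(\log Q+(D^2/\eta)\log(DM))$ and $\kappa^{-1}\le3\sqrt D/\eta$ proves (c). ∎

### A.5 Proof of Proposition 1

Let $\eta=1$. By Lemmas 7 and 8 and statement (8), $x^t$ converges to a pure *limit offer*. This offer is $m$ if $\tau=\infty$ and $m-1$ otherwise.

**Two different limit offers.** Let $\sqrt D\le k\le\sqrt D+2$, and let both agents start at the pure action $k$. We show that the limit offer is $k$.

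If $y_{k+1}^t>0$ for some $t\ge2$, then (2) gives $y_j^t>k/D$ for all $j\le k$. This is impossible because $k(k+1)>D$. Hence $g_{k+1}^t=-1/D$ for all $t$, and the limit offer is at most $k$ by Lemma 3. It also follows that $y^2$ is uniform on $\{0,\dots,k\}$, so $g_k^2=(1-2k/D)/(k+1)$.

We have $Z_k^1=1-k/D$ and $Z_j^1=0$ for $j<k$. So (3) gives $P_k^2\le k/D$. By Lemma 2(i),
$$G_k^3\ge1-\frac kD+2g_k^2-\Big(\frac kD\Big)^2=1+\frac{1+o(1)}{\sqrt D}>1$$
for large $D$. By Lemma 5, the limit offer is at least $k$.

**A slow trajectory.** There are two integers $k$ in the range above. Interpolate linearly between the two initial profiles in increments of $1/Q$. Some two neighboring profiles have different limit offers.

Projection is non-expansive and scores are linear in past strategies. The two trajectories are therefore within $C_D^{\,t}/Q$ of each other at step $t$, for a constant $C_D$. Choose $c>0$, depending only on $D$, so that they are within $0.1$ in every coordinate at $t=\lfloor c\log Q\rfloor$, for large $Q$. At this step, one of them puts mass at most $0.55$ on its limit offer.

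Consider that trajectory, and let $o(1)$ now refer to $Q\to\infty$. Lemma 7 rules out $\tau=\infty$. So the limit offer is $m-1$, and $\xi_t\le0.55$. By Lemma 7, statement (8) and the monotonicity of $\xi$ after $\tau$, we have $0\le\xi_r\le1$ for $T_2\le r\le t$.

Let $s\ge T_1$ be the first step with $\gamma_s=-1/D$, which exists by Lemma 8. After step $s$, $\xi$ rises by $1/(2D)$ per step, so $s>t-2D$.

Whenever steps $T_2,\dots,r-1$ are regular, (7) gives
$$\xi_r=V_r-\sigma\gamma_r\le(1+\sigma)e^{-\kappa(r-T_2)}+\sigma/D.$$
For $r\ge t$, the right side is less than $1$. By induction, all of the steps $T_2,\dots,s-2$ are regular. Taking $r=s-1$ gives
$$p_s\le\xi_s\le\frac\sigma D+\frac1{2D}+o(1)\le\frac2{\sqrt D}.$$
By Lemma 6, $\mathrm{Gap}_s\ge(1-2/\sqrt D)/D$. Finally, $s\ge(c/2)\log Q$ for large $Q$. ∎

## Appendix B. Convergence for General Reference Points and Multiple Rounds

### B.1 Set-up

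For each agent $i$ and step $t$, fix a distribution $\theta_i^t$ over the agent's finitely many pure plans whose mean is $x_i^t$. In this appendix, $Z_i^t(x)$ denotes agent $i$'s score for $x$ after step $t$.

**Lemma 9.** *Let $h_i$ be admissible.*

*(i) If $s,s'$ are pure plans and $Z_i^t(s)-Z_i^t(s')\to\infty$, then $\theta_i^t(s')=0$ for all large $t$.*

*(ii) Let $S$ be a set of pure plans with $\theta_i^t(S)\to1$. If $Z_i^t(s)-Z_i^t(s')$ converges in $[-\infty,\infty]$ for all $s,s'\in S$, then $x_i^t$ converges.*

*(iii) If both agents have admissible regularizers and their strategies converge, the limit is an NE.*

*Proof.* We omit the index $i$.

(i) Let $L$ be the Lipschitz constant of $h$. Moving the mass $\theta^{t+1}(s')$ from $s'$ to $s$ changes the FTRL objective by at least
$$\theta^{t+1}(s')\big(Z^t(s)-Z^t(s')-L\|s-s'\|\big).$$
By optimality, this cannot be positive.

(ii) For $s\in S$, put $e^t(s)=\max_{s'\in S}Z^t(s')-Z^t(s)$. It converges to some $e(s)\in[0,\infty]$, and the set $S_0=\{s\in S:e(s)<\infty\}$ is nonempty.

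Take any distribution $\rho$ on $S_0$, with mean $\bar\rho$. Replace the restriction of $\theta^{t+1}$ to $S$ by $\theta^{t+1}(S)\rho$. The resulting strategy $\tilde x^t$ tends to $\bar\rho$. Optimality of $x^{t+1}$ gives
$$\sum_{s\in S}\theta^{t+1}(s)e^t(s)+h(x^{t+1})\le\theta^{t+1}(S)\sum_{s\in S_0}\rho(s)e^t(s)+h(\tilde x^t).$$
The right side is bounded. So every limit point of $\theta^t$ is supported on $S_0$ and minimizes $\sum_s\rho(s)e(s)+h(\bar\rho)$ over distributions $\rho$ on $S_0$. By strict convexity, all minimizers have the same mean.

(iii) For every strategy $x$, optimality gives $Z^t(x)-Z^t(x^{t+1})\le\max h-\min h$. Divide by $\eta t$ and let $t\to\infty$. ∎

### B.2 Proof of Theorem 2

By Lemma 9(iii), it suffices to show that both strategies converge. Call an offer $a$ of the firm *live* if $\sum_tx_f^t(a)=\infty$. The total probability of the other offers tends to zero.

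**Part (a).** The score advantage of a lower threshold over a higher one is non-decreasing in time. So the worker's strategy converges by Lemma 9(ii).

If $a>0$ is live, every threshold above $a$ falls infinitely far behind threshold $0$. By Lemma 9(i), $a$ is eventually accepted with probability one, so its payoff is eventually constant.

The payoff of offer $0$ is the worker's mass on threshold $0$. This mass is non-decreasing for $t\ge2$. Indeed, at each step the score of threshold $0$ gains at least as much as every other score, so the inequality $\mu\ge0$ from the proof of Lemma 2 holds for any reference point.

The payoff difference between any two live offers is thus eventually monotone, and hence eventually of one sign. Their score difference converges in $[-\infty,\infty]$. Lemma 9(ii), applied to the live offers, shows that the firm's strategy converges.

**Part (b).** For each first offer $a$, the worker's plan contains a distribution $y_a^t$ over the responses to $a$. These distributions are updated by separate Euclidean projections onto simplices. If $a$ is not live, the scores of the responses to $a$ converge, and so does $y_a^t$.

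Fix a live offer $a$. Call a response $j$ *live* if $\sum_ty_a^t(j)=\infty$. We claim that each live response $j$ eventually earns the worker exactly $c_jx_f^t(a)$ at step $t$, for a constant $c_j$. There are three cases.

- For acceptance, $c_j=a$.
- For a live counteroffer $b>0$, the firm's score advantage from accepting $b$ tends to infinity. By Lemma 9(i), the firm eventually puts no weight on rejecting it. So $c_j=\delta(1-b)$.
- For the counteroffer $0$, both replies give the firm zero, so the regularizer alone divides the weight $x_f^t(a)$ between them. The two coordinates of $\alpha_f$ differ by $0$ or $\pm1$. For $t\ge2$, the accepted fraction is therefore a constant $\rho\in\{0,\frac12,1\}$, and $c_j=\delta\rho$.

The constants $c_j$ agree for all live responses to $a$. Otherwise, since $a$ is live, Lemma 9(i) would eventually give one of these responses zero mass. Their score differences are therefore eventually constant.

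It follows that, for large $t$, the live responses satisfy $y_a^t(j)=(z_j-\lambda_t)_+$ for fixed numbers $z_j$. Their total mass is $1-e_t$, where $\sum_te_t<\infty$. Define $y_a^*(j)=(z_j-\lambda)_+$ on live responses and $y_a^*(j)=0$ on the others, with $\lambda$ chosen to give total mass one. Each live coordinate is non-increasing in the shift, so $\|y_a^t-y_a^*\|_1=2e_t$. Thus $y_a^t$ converges, with summable error. In particular, the worker's whole plan converges.

Let $S$ be the set of the firm's pure plans that open with a live offer. The payoff of each plan in $S$ is a constant plus a summable error. So score differences within $S$ converge in $[-\infty,\infty]$, and Lemma 9(ii) completes the proof. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Call a node $v$ *live* if $\sum_tx_f^t(v)=\sum_tx_w^t(v)=\infty$. The root is live, and so is the parent of any live node. Every live decision node has a live child, because the mover's weight is divided among the children while the opponent's weight is unchanged.

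An *exit* of agent $i$ is a non-live child of a live node at which $i$ moves. The weight that $i$ puts on an exit is summable over time. A pure plan of $i$ is *loyal* if it puts weight zero on every exit of $i$. Let $\epsilon_i^t$ be the mass that $\theta_i^t$ puts on plans that are not loyal. It is at most $i$'s total weight on exits, so
$$\sum_t\epsilon_i^t<\infty.\tag{9}$$
If loyal plans of the two agents both put weight one on a live node, play continues from that node to a live leaf.

**Lemma 10.** *Under the assumptions of Theorem 3, all live leaves below a live node $v$ have the same payoff vector $\pi(v)$.*

*Proof.* We use induction from the leaves. Let agent $i$ move at $v$, and let $c,c'$ be live children of $v$. If $\pi_i(c)=\pi_i(c')$, the single payoff condition gives $\pi(c)=\pi(c')$. It remains to rule out $\Delta=\pi_i(c)-\pi_i(c')>0$.

Take any loyal plan $s'$ with $s'(c')=1$. Let $s$ agree with $s'$ outside the subtree of $v$, choose $c$ at $v$, and choose a live child at each of $i$'s live nodes below $c$. Then $s$ is loyal. Against a loyal plan $r$ of the opponent,
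$$u_i(s,r)-u_i(s',r)=\Delta\,r(v).$$
Averaging over $\theta_{-i}^t$ gives
$$u_i(s,x_{-i}^t)-u_i(s',x_{-i}^t)\ge\Delta\,x_{-i}^t(v)-O(\epsilon_{-i}^t).\tag{10}$$
Since $v$ is live, (9) and (10) imply $Z_i^t(s)-Z_i^t(s')\to\infty$. By Lemma 9(i), $\theta_i^t(s')=0$ for large $t$.

This holds for each of the finitely many such plans $s'$. Hence $x_i^t(c')\le\epsilon_i^t$ for large $t$. By (9), this contradicts the assumption that $c'$ is live. ∎

**Proof of Theorem 3.** By Lemma 10 at the root, every pair of loyal plans yields the same payoff vector. The payoff difference at step $t$ between two loyal plans of agent $i$ is therefore $O(\epsilon_{-i}^t)$. By (9), their score difference converges. Lemma 9(ii), applied to the loyal plans, shows that $x_i^t$ converges. Lemma 9(iii) shows that the limit is an NE. ∎

**Proof of Corollary 1.** Let $E$ be the set of positive numbers of the form $a$, $1-a$ or $\frac12$, where $a$ is an offer. Exclude the finitely many $\delta$ for which some $\delta^j$, $1\le j<n$, is a ratio of two elements of $E$.

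*Part (a).* A positive payoff to one agent determines the round and the split. A zero payoff occurs only at $(0,0)$. So the single payoff condition holds and Theorem 3 applies.

*Part (b).* A responder who is offered $0$ in round $n$ earns zero from both replies. For $t\ge2$, the regularizer therefore weights these replies equally. Replace each such decision node by a leaf that pays $\delta^{n-1}/2$ to the proposer and $0$ to the responder.

From step 2 on, the iterates are FTRL iterates in this reduced game. Its regularizers are the Euclidean ones restricted to plans with equal splits at those nodes, minus the linear scores from step 1. They are admissible.

Since $D$ is odd, $\frac12$ is not an offer. So in the reduced game, a *positive* payoff to one agent determines the payoff to the other. The proof of Lemma 10 thus goes through unless the mover gets zero at two live children. This cannot happen at a remaining response node of round $n$, where acceptance pays a positive amount. At every other decision node $v$, the mover $i$ can make an offer, say the offer of round $r$. We show that no live child $c'$ of such a node has $\pi_i(c')=0$.

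Let $v'$ be the child of $v$ reached by offering $1-1/D$. Fix $t\ge2$ and consider the opponent's plan in the original game. Let $\rho=x_{-i}^t(v)$, and let $A$ be the weight on accepting at $v'$. Let $z$ be the vector of the opponent's weights on all other actions at or below $v'$.

For $0\le\omega\le1$, it is feasible to replace $(A,z)$ by $(A+\omega(\rho-A),(1-\omega)z)$. This does not lower the opponent's score, since acceptance pays $\delta^{r-1}(1-1/D)\ge\delta^r$ and every continuation pays at most $\delta^r$. By optimality, the derivative of the regularizer at $\omega=0$ is non-negative. Hence
$$A(\rho-A)\ge\|z\|_2^2\ge\frac{(\rho-A)^2}{D+1},$$
where the second inequality holds because there are at most $D+1$ other actions at $v'$. It follows that $A\ge\rho/(D+2)$.

Now suppose that $\pi_i(c')=0$, and take any loyal $s'$ with $s'(c')=1$. Let $s$ agree with $s'$ outside the subtree of $v$ and choose $v'$ at $v$. All payoffs are non-negative, so (10) holds with $\Delta=\delta^{r-1}/(D(D+2))$. As in Lemma 10, this contradicts the assumption that $c'$ is live.

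The conclusion of Lemma 10 therefore holds in the reduced game, and the proof of Theorem 3 shows that the iterates converge. Lemma 9(iii), applied in the original game, shows that the limit is an NE. ∎

### B.4 The Condition on Ties Cannot Be Dropped

Consider the following game. The firm chooses Out, with payoffs $(1,0)$, or In. After In, the worker chooses Stop, with payoffs $(2,2)$, or Go. After Go, the firm chooses Left, with payoffs $(0,3)$, or Right, with payoffs $(0,0)$.

Let $x$, $y$ and $l$ be the weights on In, Stop and Left. Take $\eta_f=\eta_w=2$ and the admissible regularizers
$$h_f=\tfrac12\big(x-\tfrac12\big)^2+\tfrac12\big(l-\tfrac x2-\tfrac1{12}\big)^2,\qquad h_w=\tfrac12\big(y-\tfrac12\big)^2.$$
Start at $x^1=0.6$, $y^1=0.45$ and $l^1=x^1/2+1/12$. While the iterates are interior, they satisfy $l^t=x^t/2+1/12$ and
$$x^{t+1}-\tfrac12=4\sum_{s\le t}\big(y^s-\tfrac12\big),\qquad y^{t+1}-\tfrac12=\sum_{s\le t}\big(x^s-\tfrac12\big).$$
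From step 2 on, $(x^t,y^t)$ alternates between $(0.3,0.6)$ and $(0.7,0.4)$. Both profiles are interior, and neither is an NE.
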